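# Minimax Super Learning of the Optimal Rule for a Continuous Treatment with Unknown Treatment Mechanism, and the Exact Range of Adaptation to Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the optimal rule for a continuous treatment can be learned from $n$ independent observations when the treatment mechanism is unknown. The outcome is bounded, and its regression is $\beta$-Hölder in the treatment and arbitrary in the $d$ covariates. The joint density of treatment and covariates is bounded away from zero and infinity and is $\alpha$-Hölder in the covariates.

For known $(\alpha,\beta)$ we construct a super-learner whose oracle inequality for $M$ candidates has leading constant one and, up to logarithms, remainder
$$(\log M/n)^{1/(2+1/\beta)}+(\log M/n^2)^{1/(2+1/\beta+d/\alpha)}.$$
This is optimal for the worst library. We also find the minimax regret, up to logarithms, when the optimal rule lies in a class with entropy exponent $p\le2$ that satisfies a richness condition. Examples are Hölder balls of order at least $d/2$ and the rules of bounded variation.

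Our main result determines, up to factors $n^{o(1)}$, every collection of worst-case rates that a single estimator can attain across these models. Each such collection is attained by a super-learner. In particular, one estimator has the minimax exponent for all $\alpha>0$ and all $\beta\in[\beta_1,\beta_2]$ if and only if $\beta_2\le(1+p)\beta_1$.

**Keywords**: Adaptive estimation, causal inference, continuous treatment, cross-validation, higher order influence function, individualized treatment, minimax regret, oracle inequality, super-learning

# 1 Introduction

An individualized dose rule is judged by the mean outcome it would produce in the population. This mean is not pathwise differentiable, so comparing rules requires smoothing in the dose. In an observational study one must also remove confounding. The right amount of smoothing and the difficulty of the confounding adjustment are usually both unknown.

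Van der Laan and Luedtke (2016) proposed a super-learner for this problem, assuming that the outcome regression is smooth in the dose only. They gave a bandwidth selector aimed at the unknown smoothness, an oracle inequality, and a $\delta$-net estimator whose rate is driven by the entropy of the class of rules. The last two take the treatment mechanism as known. This leaves two questions. What is the best rate when the mechanism is unknown? Can a super-learner attain it without being told the smoothness?

We answer both for bounded outcomes, a regression that is $\beta$-Hölder in the dose, and a joint density of dose and covariates that is bounded above and below and $\alpha$-Hölder in the $d$ covariates. Suppose that the optimal rule lies in a class with entropy exponent $p\le 2$, regular in the sense of Section 2. Up to logarithms, the minimax regret is $n^{-r_p(\alpha,\beta)}$, where
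$$r_p(\alpha,\beta)=\min\left\{\frac{1}{2+(1+p)/\beta},\ \frac{2}{2+(1+p)/\beta+d/\alpha}\right\}.\tag{1}$$
A single estimator can have worst-case regret at most $n^{-e(\alpha,\beta)+o(1)}$ across a family of these models if and only if, for all members of the family,
$$e(\alpha,\beta)\le r_p(\alpha,\beta)\quad\text{and}\quad \min\{e(\alpha,\beta),e(\alpha',\beta')\}\le r_0(\alpha,\beta').$$
With $\alpha$ unrestricted, adaptation is therefore free, in the exponent, over a range $[\beta_1,(1+p)\beta_1]$. Over any wider range it costs a power of $n$.

Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018) gave regret bounds for smoothed weighting criteria. Ai, Fang and Xie (2024) select the bandwidth and the class of rules from the data, and handle an unknown mechanism through estimates of both nuisance functions. Kim and Wang (2026) obtain near-minimax regret for choosing one dose for everyone. For the mean outcome at a fixed dose, see Kennedy et al. (2017), the bandwidth selector of Bibaut and van der Laan (2017), and the higher order estimators of Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026).

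Two earlier adaptation results are closest to ours. For binary treatments, Liu et al. (2021) find a logarithmic price for unknown nuisance smoothness. In density estimation under arbitrary contamination, Liu and Gao (2019) show that one cannot adapt to both the smoothness and the contamination level. Confounding plays a role here similar to that of contamination there. Describing the limits of adaptation through pairs of models follows Cai and Low (2005).

# 2 Formulation of the Statistical Estimation Problem

**Observed data:** The data are $n$ independent copies of $O=(X,A,Y)\sim P_0$, with $X\in[0,1]^d$ and $A,Y\in[0,1]$. Small outcomes are preferred. Let $\bar Q_0(a,x)=E_0(Y\mid A=a,X=x)$. The density of $(A,X)$ is $q_0(a,x)=g_0(a\mid x)q_X(x)$, and both factors are unknown.

**Statistical model:** For $s>0$, let $\|v\|_{C^s}$ be the largest of the supremum norms of the partial derivatives of $v$ of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Distances are in the maximum norm. For $\alpha,\beta>0$ and $L\ge2$, the model $\mathcal M(\alpha,\beta,L)$ requires, for all $a$ and $x$,
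$$1/L\le q_0(a,x)\le L,\qquad \|q_0(a,\cdot)\|_{C^\alpha}\le L,\qquad \|\bar Q_0(\cdot,x)\|_{C^\beta}\le L.$$
Only measurability is assumed of $\bar Q_0$ in $x$ and of $q_0$ in $a$. If $\alpha'\le\alpha$ and $\beta'\le\beta$, then
$$\mathcal M(\alpha,\beta,L)\subset\mathcal M(\alpha',\beta',dL).\tag{2}$$

**Target parameters:** A rule is a measurable map $f:[0,1]^d\to[0,1]$. Its risk $V_0(f)=E_0\bar Q_0(f(X),X)$ is its counterfactual mean outcome when there is no unmeasured confounding. Its regret is $d_0(f)=V_0(f)-E_0\min_a\bar Q_0(a,X)$, and it is optimal if $d_0(f)=0$. The submodel in which a class $\mathcal F$ contains an optimal rule is denoted $\mathcal M(\alpha,\beta,\mathcal F,L)$.

**Classes of rules:** Fix a smooth product function $\chi$ with values in $[0,1]$, supported inside the unit cube and equal to one on $[1/4,3/4]^d$. For a cube $B$, let $\chi_B$ be its rescaled copy and let $B^\circ$ be the concentric cube of half the side. We call $\mathcal F$ *regular with exponent* $p>0$ if the following hold.

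- **(F1)** The logarithm of its $\delta$-covering number in $L^2(dx)$ is at most $C\delta^{-p}\log^C(2/\delta)$ for $\delta\le1$.
- **(F2)** It contains the constant rules. For some $c_{\mathcal F}>0$, every partition into $K$ equal dyadic cubes $C_1,\dots,C_K$, and all signs $\sigma_l$, it contains $1/2+c_{\mathcal F}K^{-1/p}\sum_l\sigma_l\chi_{C_l}$.

The rules in a $C^s$ ball of radius at least one are regular with $p=d/s$. The cadlag rules with sectional variation norm bounded by a constant of at least one are regular with $p=1$. For these two classes, (F1) is proved in van der Vaart and Wellner (1996, Theorem 2.7.1) and Bibaut and van der Laan (2019), respectively, and (F2) follows by scaling.

**Notation:** Constants $c,C$ may depend on $(\alpha,\beta,L,d,\mathcal F)$, as may the meaning of "large $n$". We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and $a\asymp b$ when the ratio lies between two positive constants. Define
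$$\rho_n(H)=\max\left\{(H/n)^{1/(2+1/\beta)},\ (H/n^2)^{1/(2+1/\beta+d/\alpha)}\right\}.$$
Note that $\rho_n(1)=n^{-r_0(\alpha,\beta)}$.

## 2.1 Organization of article

Section 3 constructs an estimator of risk that is accurate for exponentially many rules at once. Section 4 derives the oracle inequality, and Section 5 the regret bound for a class of rules. Section 6 gives matching lower bounds and a lower bound linking two different models. Section 7 characterizes adaptation, and Section 8 discusses the scope of the results. A concentration lemma is proved in the Appendix.

# 3 Estimation of the risk of a rule when the treatment mechanism is unknown

We begin with inverse weighting on a narrow window around the dose $f(x)$. The error of the weights is then split by covariate resolution, and each piece is corrected in turn. Finer pieces are smaller, so they can be corrected with outcomes from a wider dose window. This widening keeps the variance at the optimal order.

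The successive corrections follow the idea of higher order influence functions (Robins et al., 2008). We use a separate fold for each stage, in the spirit of Newey and Robins (2018).

Throughout this section $1\le H\le n$ and $\rho=\rho_n(H)$, so that $n^{-\beta/(2\beta+1)}\le\rho\le1$.

## 3.1 Local polynomials in the treatment and in the covariates

Let $\mathcal P$ be the polynomials in $a$ of degree less than $\beta$. For a dyadic interval $I$, put $\langle\pi,\pi'\rangle_I=|I|^{-1}\int_I\pi\pi'$. Equivalence of norms gives
$$\|\pi\|_{I'}\le\sup_I|\pi|\le C\|\pi\|_I\quad\text{for }I'\subset I.\tag{3}$$
Define operators on $(\mathcal P,\|\cdot\|_I)$ by
$$\langle\Phi_I(a)\pi,\pi'\rangle_I=\frac{1\{a\in I\}}{|I|}\pi(a)\pi'(a),\qquad \Gamma_I(x)=\int\Phi_I(a)q_0(a,x)\,da.$$
Then $\|\Phi_I(a)\|\le C1\{a\in I\}/|I|$ and $\Phi_I(a)\pi=\pi(a)\Phi_I(a)\mathbf 1$, where $\mathbf 1$ is the constant polynomial. The operator $\Gamma_I(x)$ is self-adjoint with eigenvalues in $[1/L,L]$.

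Let $\Pi_r(x,x')$ be the kernel of the $L^2(dx)$ projection on functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $2^{-r}$. Put $\Delta_0=\Pi_0$ and $\Delta_r=\Pi_r-\Pi_{r-1}$. Both kernels are bounded in absolute value by $C\Lambda_r$, where
$$\Lambda_r(x,x')=2^{dr}1\{x,x'\text{ share a dyadic cube of side }\min(1,2^{1-r})\}.$$
The integral of $\Lambda_r$ in either argument is at most $2^d$. Taylor's theorem gives $\|\Pi_rv-v\|_\infty\le C2^{-\alpha r}\|v\|_{C^\alpha}$. Applying this to $q_0(a,\cdot)$, we get
$$\|P_0\Pi_r(x,X)\Phi_I(A)-\Gamma_I(x)\|\le C2^{-\alpha r}\quad\text{for all }I,x.\tag{4}$$

## 3.2 Defining the estimator

Set
$$m=\left\lceil\frac{\log_2(1/\rho)}{\alpha}\right\rceil,\qquad b=\left\lfloor\frac{\beta\log_2n}{(2\beta+1)(2\alpha+d)}\right\rfloor,\qquad w_j=2^{-\lceil\alpha(m-j)/\beta\rceil}\quad(0\le j\le m).$$
The narrowest width is $h=w_0\asymp\rho^{1/\beta}$, and $w_m=1$. For large $n$, $b\ge1$ and $m/b$ is bounded.

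Split the sample into $m+3$ folds of size $N=\lfloor n/(m+3)\rfloor$. In order, their empirical distributions are $P_N^{\rm pil},P_N^{X},P_N^0,\dots,P_N^m$. For large $n$ we have $Nh\ge1$.

Given a rule $f$, let $I_j(x)$ be the dyadic interval of length $w_j$ containing $f(x)$. These intervals increase with $j$. Write $\Phi_j(a,x)=\Phi_{I_j(x)}(a)$ and $\Gamma_j(x)=\Gamma_{I_j(x)}(x)$. Norms of objects belonging to stage $j$, including operator and dual norms, are taken with respect to $\|\cdot\|_{I_j(x)}$.

Let $\pi_x\in\mathcal P$ be the Taylor polynomial of $\bar Q_0(\cdot,x)$ at $f(x)$. Let $u(x)$ be a known measurable family of linear functionals on $\mathcal P$ whose stage-zero norm $\omega(x)$ is bounded. We estimate
$$\Psi_0(f,u)=\int u(x)\pi_x\,q_X(x)\,dx.$$
If $u(x)$ is evaluation at $f(x)$, written $u=\mathrm{ev}_f$, then $\Psi_0=V_0(f)$ and $\omega\le C$.

Let $W_j(x)$ be the inverse of $P_N^{\rm pil}\Pi_b(x,X)\Phi_j(A,x)$, or the identity if that operator is singular. Define
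$$\begin{aligned}
E_{j,b}(x)&=\mathrm{Id}-W_j(x)P_N^j\Pi_b(x,X)\Phi_j(A,x),\\
E_{j,r}(x)&=-W_j(x)P_N^j\Delta_r(x,X)\Phi_j(A,x),\qquad r>b.
\end{aligned}$$
The window $I_j(x)$ stays fixed in these averages, which is why $f$ need not be smooth. Define linear functionals recursively by
$$\ell_j(x)=\{P_N^X\Delta_j(x,X)\}u(x)+\sum_{i=0}^{j-b}\ell_i(x)E_{i,j-i}(x),\qquad 0\le j\le m.\tag{5}$$
Thus $\ell_j$ depends only on folds preceding $P_N^j$. The estimator is
$$T_n(f,u)=\sum_{j=0}^mP_N^j\left[Y\,\ell_j(X)W_j(X)\Phi_j(A,X)\mathbf 1\right].$$

## 3.3 A deviation bound for many rules at once

**Theorem 1** *Let $P_0\in\mathcal M(\alpha,\beta,L)$, let $n$ be large, and let $1\le H\le n$. Fix at most $e^H$ pairs $(f,u)$. With probability at least $1-2n^{-2}$, all of them satisfy*
$$|T_n(f,u)-\Psi_0(f,u)|\lesssim\rho\left(\|\omega\|_2+\rho\|\omega\|_\infty\right).$$

**Proof:** Put $s=\|\omega\|_2+\rho\|\omega\|_\infty$ and $S_j=1+2^{dj}/(Nh)$. We first check that
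$$\frac{HS_j}{Nw_j}\lesssim\rho^2,\qquad 0\le j\le m.\tag{6}$$
Up to a constant, $\log(2^{dj}/w_j)$ is affine in $j$, so $2^{dj}/w_j\le C(h^{-1}+\rho^{-d/\alpha})$. The left side of (6) is therefore $\lesssim H/(nh)+H\rho^{-d/\alpha}/(n^2h)$. Both terms are at most $C\rho^2$ by the definition of $\rho$.

Each induction below passes between stages at least $b$ apart, at the cost of a factor $\lesssim1$. Since $m/b$ is bounded, the accumulated factor is also $\lesssim1$. Changes of norm between stages are justified by (3).

*Step 1: bias.* Condition on a pilot fold satisfying part (i) of Lemma 2 in the Appendix. Then $\|W_j\|\le2L$, and $R_j=\mathrm{Id}-W_j\Gamma_j$ has norm at most $C2^{-\alpha b}$. Let $\bar E_{j,r}$ be $E_{j,r}$ with $P_0$ in place of $P_N^j$. By (4) and telescoping,
$$\|\bar E_{j,r}\|\le C2^{-\alpha r},\qquad\Big\|R_j-\sum_{r=b}^{m-j}\bar E_{j,r}\Big\|\le C2^{-\alpha(m-j)}.\tag{7}$$
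When the sum is empty, the second bound follows from the bound on $R_j$.

Let $y_j(x)=\int\Phi_j(a,x)\mathbf 1\,\bar Q_0(a,x)q_0(a,x)\,da$. Taylor's theorem in the dose gives
$$\|y_j(x)-\Gamma_j(x)\pi_x\|\le Cw_j^\beta\le C2^{-\alpha(m-j)}.$$
Define polynomials $z_j(x)$, backwards from $j=m$, by
$$z_j=W_jy_j+\sum_{r=b}^{m-j}\bar E_{j,r}z_{j+r}.\tag{8}$$
They depend on the data only through the pilot fold. We have
$$z_j-\pi_x=W_j(y_j-\Gamma_j\pi_x)-\Big(R_j-\sum_r\bar E_{j,r}\Big)\pi_x+\sum_r\bar E_{j,r}(z_{j+r}-\pi_x).$$
Since $\sup_{[0,1]}|\pi_x|\le C$, backward induction with (7) yields, uniformly in $x$,
$$\|z_j(x)-\pi_x\|\lesssim2^{-\alpha(m-j)},\qquad\|z_j(x)\|\lesssim1.\tag{9}$$

Set $\varphi(X)=\sum_j\int\Delta_j(x,X)u(x)z_j(x)\,dx$. Then
$$P_0\varphi=\int(\Pi_mq_X)\,u\pi_x\,dx+\sum_j\int(\Delta_jq_X)\,u(z_j-\pi_x)\,dx.$$
Because $q_X=\int q_0(a,\cdot)\,da$, we have $|\Delta_jq_X|\le C2^{-\alpha j}$ and $|\Pi_mq_X-q_X|\le C\rho$. Together with (9), this gives
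$$|P_0\varphi-\Psi_0(f,u)|\lesssim\rho\|\omega\|_2.\tag{10}$$

*Step 2: an exact expansion.* Let $\Delta'_b=\Pi_b$ and $\Delta'_r=\Delta_r$ for $r>b$. Define
$$\varphi_j(O)=Y\ell_j(X)W_j(X)\Phi_j(A,X)\mathbf 1-\sum_{r=b}^{m-j}\int\Delta_r'(x,X)\,\ell_j(x)W_j(x)\Phi_j(A,x)z_{j+r}(x)\,dx.$$
The $P_0$-mean of the first term is $\int\ell_jW_jy_j\,dx$. Substituting first (8) and then (5) gives
$$\sum_j\ell_jW_jy_j=\sum_j\{P_N^X\Delta_j(x,X)\}uz_j+\sum_j\sum_{r=b}^{m-j}\ell_j(E_{j,r}-\bar E_{j,r})z_{j+r}.$$
Integrating over $x$, we obtain
$$T_n(f,u)-P_0\varphi=(P_N^X-P_0)\varphi+\sum_{j=0}^m(P_N^j-P_0)\varphi_j.\tag{11}$$

We shall apply Bernstein's inequality to averages over one fold, conditionally on the preceding folds. Put $H'=H+3\log n\lesssim H$. Outside conditional probability $2e^{-H'}$,
$$|(P_N-P_0)Z|\le C\left\{\sqrt{H'P_0Z^2/N}+H'\|Z\|_\infty/N\right\}.\tag{12}$$
For $Z\ge0$ this implies $P_NZ\le C\{P_0Z+H'\|Z\|_\infty/N\}$.

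We use (12) at most $C(m+1)^2$ times per pair $(f,u)$, so the total failure probability is at most $n^{-2}$ for large $n$. From now on, assume that all these inequalities hold, as does part (ii) of Lemma 2.

*Step 3: size of the weights.* Lemma 2(ii) gives $\|E_{i,r}(x)\|\lesssim S_r$ and $|P_N^X\Delta_j(x,X)|\lesssim S_j$. Since $Nh\ge1$, we have $S_iS_{j-i}\le3S_j$. Induction in (5) shows that
$$\|\ell_j(x)\|\lesssim S_j\,\omega(x).\tag{13}$$

On average the weights are much smaller. Let $U_j=\int\omega\|\ell_j\|\,dx$. By (5),
$$U_j\le CP_N^X\int\Lambda_j(x,X)\omega^2(x)\,dx+C\sum_{i=0}^{j-b}\left(U_i+P_N^iZ_{ij}\right),$$
where
$$Z_{ij}=w_i^{-1}\int\Lambda_{j-i}(x,X)\,\omega(x)\|\ell_i(x)\|\,1\{A\in I_i(x)\}\,dx.$$
The variable in the first average has mean at most $C\|\omega\|_2^2$ and is bounded by $C\|\omega\|_\infty^2$. Further, $P_0Z_{ij}\le CU_i$, and (13) gives $Z_{ij}\lesssim S_i\|\omega\|_\infty^2/w_i$. Hence (12) and (6) yield $U_j\lesssim s^2+\sum_{i\le j-b}U_i$. By induction,
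$$U_j\lesssim s^2.\tag{14}$$

*Step 4: fluctuations.* By (9) and (13), $\|\varphi_j\|_\infty\lesssim S_j\|\omega\|_\infty/w_j$. Apply Cauchy–Schwarz with respect to $\Lambda_r(x,X)\,dx$ and then integrate over $(A,X)$. Using (13) and (14), this gives
$$P_0\varphi_j^2\lesssim w_j^{-1}\int\|\ell_j\|^2dx\lesssim S_jU_j/w_j\lesssim S_js^2/w_j.$$
By (12) and (6), $|(P_N^j-P_0)\varphi_j|\lesssim\rho s$. Likewise $P_0\varphi^2\lesssim\|\omega\|_2^2$ and $\|\varphi\|_\infty\lesssim\|\omega\|_\infty$, so $|(P_N^X-P_0)\varphi|\lesssim\rho s$. Combining these bounds with (10) and (11) proves the theorem. □

## 3.4 Risks and differences of risks

Theorem 1 shows that $T_n(f)\equiv T_n(f,\mathrm{ev}_f)$ estimates $V_0(f)$ with error $\lesssim\rho$. Nearby rules can be compared more accurately.

**Corollary 1** *In the setting of Theorem 1, let $\beta>1$ and $\gamma>0$. Fix at most $e^H/3$ pairs of rules with $\|f-f'\|_2\le\gamma$. There are estimators of the differences $V_0(f)-V_0(f')$ whose errors are all $\lesssim\gamma\rho^{1-1/\beta}$, with probability at least $1-2n^{-2}$.*

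**Proof:** Let $D=|f-f'|$ and $\tau=\gamma/\rho$. Put $\mathcal X_1=\{D\le\min(h,\tau)\}$ and $\mathcal X_2=\{h<D\le\tau\}$. Use the estimator
$$T_n\big(f,1_{\mathcal X_1}(\mathrm{ev}_f-\mathrm{ev}_{f'})\big)+T_n(f,1_{\mathcal X_2}\mathrm{ev}_f)-T_n(f',1_{\mathcal X_2}\mathrm{ev}_{f'}).$$
Within distance $h$ of $I_0(x)$, the derivative of $\pi\in\mathcal P$ is at most $C\|\pi\|_{I_0(x)}/h$ in absolute value. Each of the three terms therefore has $\omega\le C(D/h)1\{D\le\tau\}$. By Theorem 1, its error is $\lesssim\rho\gamma/h$.

On $\mathcal X_1$, replacing $\bar Q_0(f'(x),x)$ by $\pi_x(f'(x))$ costs at most $C\int_{\mathcal X_1}D^\beta\le Ch^{\beta-1}\gamma$. The omitted set $\{D>\tau\}$ contributes at most $C\int D^2/\tau\le C\gamma\rho$. Since $h\asymp\rho^{1/\beta}$, the result follows. □

# 4 Oracle inequality for super-learner

Let $\hat f_1,\dots,\hat f_M$ be arbitrary estimators of the optimal rule. Let $B_n$ be a cross-validation scheme with a fixed number of folds of nearly equal size, and let $f_{i,B_n}$ be $\hat f_i$ fitted on the training sample. Compute $T_n$ on the validation sample with $H=\log(2M)$, and select
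$$i_n=\arg\min_iE_{B_n}T_n(f_{i,B_n}).$$

**Theorem 2** *Uniformly over $P_0\in\mathcal M(\alpha,\beta,L)$ and libraries of size $2\le M\le2^n$,*
$$E\,E_{B_n}d_0(f_{i_n,B_n})-E\min_iE_{B_n}d_0(f_{i,B_n})\lesssim\rho_n(\log M).$$

The first term of $\rho_n$ is the rate for a trial with uniformly randomized doses. The second is the cost of the unknown mechanism. It is the larger of the two only when the first falls below $n^{-\alpha/d}$.

**Proof:** If $H$ exceeds the size of a validation sample, then $\rho_n(\log M)\ge c$ and any selection will do. Otherwise, apply Theorem 1 conditionally on each training sample. Outside probability $Cn^{-2}$, all $M$ cross-validated risks are estimated with error $\lesssim\rho_n(\log M)$. Selection loses at most twice this error, and at most one on the exceptional event. □

# 5 A chained $\delta$-net estimator of the optimal rule

When $\beta>1$, applying Theorem 2 to a single net does not give the optimal rate. We use Dudley's chaining, with each link estimated at its own dose width.

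**Theorem 3** *Let $\mathcal F$ satisfy (F1), and suppose that*
$$p\,r_p(\alpha,\beta)<1,\tag{15}$$
*which always holds for $p\le2$. There is an estimator $\hat f$, depending on $(\alpha,\beta,\mathcal F)$, such that for large $n$ and every $P_0\in\mathcal M(\alpha,\beta,L)$, with probability at least $1-n^{-3/2}$,*
$$V_0(\hat f)-\inf_{f\in\mathcal F}V_0(f)\lesssim n^{-r_p(\alpha,\beta)}.$$
*The same bound holds in expectation.*

In our notation, the $\delta$-net estimator of van der Laan and Luedtke has exponent $1/(2+p+1/\beta)$ with $g_0$ known. For $\alpha\ge d/2$ and $\beta>1$, Theorem 3 gives a strictly larger exponent with $g_0$ unknown. For rules of bounded variation that exponent is $\beta/(2\beta+2)$.

**Proof:** Put $\varepsilon=n^{-r_p(\alpha,\beta)}$ and $\gamma_l=2^{-l}\varepsilon^{1/\beta}$. By (1),
$$\rho_n(\gamma_0^{-p})=\varepsilon.\tag{16}$$
Let $l_*$ be the first $l\ge0$ with $\gamma_l^{\min(\beta,1)}\le\varepsilon$. Then $l_*=O(\log n)$, and $l_*=0$ if $\beta\le1$.

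For $l\le l_*$, take a minimal $\gamma_l$-net $\mathcal F_l\subset\mathcal F$ and put $H_l=\log(3|\mathcal F_l|)\lesssim\gamma_l^{-p}$. Condition (15) and the inequality $pr_p/\beta<1$ show that $H_l$ and $\gamma_l^{-p}$ are at most $n$ for large $n$.

Estimate the risks of the members of $\mathcal F_0$ using Theorem 1 with $H=H_0$. By (16), the errors are $\lesssim\varepsilon$.

For $l\ge1$, link each member of $\mathcal F_l$ to a nearest member of $\mathcal F_{l-1}$. Estimate the difference of their risks using Corollary 1 with $H=H_l$. The error is
$$\lesssim\gamma_l\,\rho_n(\gamma_l^{-p})^{1-1/\beta}.$$
The logarithm of this expression is convex in $l$. At $l=0$ the expression equals $\varepsilon$, and at $l=l_*$ it is at most $\gamma_{l_*}\le\varepsilon$. It is therefore at most $\varepsilon$ for all $l\le l_*$.

Summing along the links estimates every risk in $\mathcal F_{l_*}$ with error $\lesssim\varepsilon$, outside probability $2(l_*+1)n^{-2}$. Let $\hat f$ minimize these estimates. Finally, $|V_0(f)-V_0(f')|\le C\|f-f'\|_2^{\min(\beta,1)}$, so the best member of $\mathcal F_{l_*}$ is within $C\varepsilon$ of the infimum over $\mathcal F$. □

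# 6 Lower bounds

## 6.1 Confounding that imitates a dose effect

We use correlated random perturbations of the two nuisance functions, as in Robins et al. (2009).

Let $\psi_*$ be smooth, with values in $[0,1]$, support in $(-1/2,1/2)$, and $\psi_*(0)=1$. For $0<h,\delta\le1/8$, put
$$\psi(a)=\psi_*\Big(\frac{a-1/2-h}{h}\Big)-\psi_*\Big(\frac{a-1/2+h}{h}\Big).$$
Then $\int\psi=0$, $|\psi|\le1$ and $\psi(1/2\pm h)=\pm1$. Also, $\psi$ vanishes outside $(1/4,3/4)$.

Partition the covariate space into $k$ equal dyadic cubes $B_i$. A *configuration* consists of $\eta,\zeta\in\{-1,0,1\}^k$ and $\xi\in\{0,1\}$. Given signs $\lambda_i$, let $Y$ be binary and define, for $x\in B_i$,
$$\begin{aligned}
q(a,x)&=1+\delta\lambda_i\eta_i\chi_{B_i}(x)\psi(a),\\
\bar Q(a,x)&=\tfrac12+\tfrac18\,1\{x\in B_i^\circ\}\{\lambda_i+\delta\zeta_i\psi(a)+\delta\xi a\}.
\end{aligned}\tag{17}$$
The covariate is uniform, $q\in[1/2,3/2]$ and $\bar Q\in[1/4,3/4]$. Regrets do not depend on $\lambda$. By scaling,

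- $\|q(a,\cdot)\|_{C^\alpha}\le2$ if $\eta=0$ or $\delta\le ck^{-\alpha/d}$;
- $\|\bar Q(\cdot,x)\|_{C^\beta}\le2$ if $\zeta=0$ or $\delta\le ch^\beta$.

The *mixture* of a configuration is the law of the sample averaged over independent uniform signs $\lambda_i$.

**Lemma 1** *Suppose that two configurations have the same $\xi$ and differ only on cubes of total volume $v$. The Kullback–Leibler divergence between their mixtures is at most $C\delta^2hnv$. If they also have the same $\eta+\zeta$, it is at most $C\delta^2hnv\min(1,n/k)$.*

**Proof:** Condition on the covariates, which have the same law under both mixtures. The conditional mixtures factor over cubes.

For fixed $\lambda_i$, the two densities of $(A,Y)$ given $X$ are bounded below. They differ by at most $C\delta$, and only on a set of doses of length $2h$. Their divergence is thus at most $C\delta^2h$. By convexity, each affected cube contributes at most $C\delta^2h$ times its number of observations. This proves the first bound.

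Averaged over $\lambda_i$, the function $q$ equals one, and $q\bar Q$ equals
$$\tfrac12+\tfrac\delta8\,1\{x\in B_i^\circ\}\{(\eta_i+\zeta_i)\psi(a)+\xi a\}.$$
So if $\eta+\zeta$ is unchanged, a cube containing a single observation contributes nothing. The expected number of observations that lie in an affected cube and share it with another is at most $nv\cdot n/k$. □

## 6.2 Optimality of the oracle inequality and of the regret bound

**Theorem 4** *(a) For each $2\le M\le2^n$ there is a library of at most $M$ fixed rules $f_i$ such that every estimator $\hat f$ satisfies*
$$\sup_{P_0\in\mathcal M(\alpha,\beta,2)}\{EV_0(\hat f)-\min_iV_0(f_i)\}\ge c\rho_n(\log M).$$

*(b) If $\mathcal F$ satisfies (F2), then for large $n$ every estimator satisfies*
$$\sup_{P_0\in\mathcal M(\alpha,\beta,\mathcal F,2)}Ed_0(\hat f)\ge cn^{-r_p(\alpha,\beta)}.$$

The estimator need not take values in the library or in $\mathcal F$, so these bounds also cover ensembles.

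**Proof:** Take a dyadic partition $C_1,\dots,C_K$ with $K\le n$. Put $\rho=\rho_n(K)$ and $\delta=c_1\rho$, with $c_1$ small. Let $h\asymp\rho^{1/\beta}$ with $h\le1/8$, and let $\xi=0$. To each $\sigma\in\{-1,1\}^K$ we attach the rule $f_\sigma=1/2+h\sum_l\sigma_l\chi_{C_l}$ and a configuration.

Suppose first that $\rho^{2+1/\beta}=K/n$. Take $B_l=C_l$, $\eta=0$ and $\zeta=-\sigma$, so that $q\equiv1$. By Lemma 1, changing one sign gives divergence at most $C\delta^2hn/K\le Cc_1^2$.

Otherwise $\rho^{2+1/\beta+d/\alpha}=K/n^2$ and $\rho^{-d/\alpha}>n$. Let $k$ be the smallest power of $2^d$ that is at least $4^d\rho^{-d/\alpha}$. Each $C_l^\circ$ is then a union of cubes $B_i$. On these cubes set $\eta_i=-\zeta_i=\sigma_l$, and elsewhere set $\eta_i=\zeta_i=0$. Since $\eta+\zeta=0$, changing one sign gives divergence at most $C\delta^2hn^2/(Kk)\le Cc_1^2$.

In either case, a small $c_1$ puts all distributions in $\mathcal M(\alpha,\beta,2)$. By Pinsker's inequality, it also makes the total variation distance between neighboring mixtures at most $1/2$.

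On a subset of $C_l^\circ$ of volume at least $4^{-d}/K$, the dose $a$ has regret $\delta\{1-\sigma_l\psi(a)\}/8$. Outside these subsets all doses are optimal. Thus $f_\sigma$ is optimal, and on each subset the regrets for the two values of $\sigma_l$ add up to $\delta/4$. Average over $\sigma$ and pair neighbors, as in Assouad's lemma. The average expected regret is at least
$$K\cdot\frac12\cdot\frac{4^{-d}}{K}\cdot\frac\delta4\cdot\frac12\ge c\rho.$$

For (a), let $K$ be the largest power of $2^d$ with $2^K\le M$, take $h=\rho^{1/\beta}/8$, and use the library $\{f_\sigma\}$.

For (b), take $K\asymp n^{pr_p/\beta}$ and $h=c_{\mathcal F}K^{-1/p}$. By (16), $\rho\asymp n^{-r_p}$ and $h\asymp\rho^{1/\beta}$. By (F2), every $f_\sigma$ belongs to $\mathcal F$. □

## 6.3 A lower bound linking two models

The next bound takes $\alpha$ from one model and $\beta'$ from the other. The entropy of the rules plays no part in it.

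**Theorem 5** *Let $\mathcal F$ and $\mathcal F'$ contain the constant rules, and let $\alpha,\beta,\alpha',\beta'>0$. Every estimator satisfies*
$$\sup_{\mathcal M(\alpha,\beta,\mathcal F,2)}Ed_0(\hat f)+\sup_{\mathcal M(\alpha',\beta',\mathcal F',2)}Ed_0(\hat f)\ge cn^{-r_0(\alpha,\beta')},$$
*where $c>0$ depends on $(\alpha,\beta',d)$. The same holds for any estimator $\hat V$ of the risk, with $\sup_fE|\hat V(f)-V_0(f)|$ in place of $Ed_0(\hat f)$.*

**Proof:** Put $\rho=n^{-r_0(\alpha,\beta')}$, $\delta=c_1\rho$, $h=\rho^{1/\beta'}/8$ and $\xi=1$. Let $k$ be the smallest power of $2^d$ that is at least $\rho^{-d/\alpha}$. We compare two configurations, with $c_1$ small.

In the first, $(\eta_i,\zeta_i)=(1,0)$ for all $i$. The regression is linear in the dose and the constant rule $0$ is optimal. These distributions lie in $\mathcal M(\alpha,\beta,\mathcal F,2)$.

In the second, $(\eta_i,\zeta_i)=(0,1)$ for all $i$. Now $q\equiv1$, and any constant dose minimizing $\psi(a)+a$ is optimal. These distributions lie in $\mathcal M(\alpha',\beta',\mathcal F',2)$.

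By Lemma 1, the divergence between the mixtures is at most $C\delta^2h\min(n,n^2/k)\le Cc_1^2$. We may therefore take their total variation distance to be at most $1/2$.

Consider $x\in\bigcup_iB_i^\circ$, a set of volume $2^{-d}$. A dose $a\ge1/4$ has regret at least $\delta/32$ in the first configuration. A dose $a<1/4$ has regret at least $\delta/16$ in the second, because $\min_a\{\psi(a)+a\}\le-1/2$. The two regrets of any rule thus sum to at least $2^{-d}\delta/32$. Integrating against the minimum of the two mixture densities proves the first claim.

For the second claim, consider the difference between the risks of the constant doses $1/2+h$ and $1/2-h$. It does not depend on $\lambda$, and it changes by $2^{-d}\delta/4$ between the configurations. The same two-point argument applies. □

# 7 Adaptation to unknown smoothness

## 7.1 All attainable rates are attained by a super-learner

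Let $\Theta$ be any set of triples $\theta=(\alpha,\beta,\mathcal F)$ satisfying (15), with $\mathcal F$ ranging over a countable family of regular classes. Write $r(\theta)=r_p(\alpha,\beta)$, where $p$ is the exponent of $\mathcal F$.

Call a function $e:\Theta\to(0,\infty)$ *attainable* if a single sequence of estimators satisfies
$$\sup_{P_0\in\mathcal M(\theta,L)}Ed_0(\hat f)=O(n^{-t})\quad\text{for all }\theta\in\Theta,\ L\ge2,\ t<e(\theta).$$
Attainability *for risk estimation* is defined in the same way, using $\sup_fE|\hat V(f)-V_0(f)|$.

**Theorem 6** *The function $e$ is attainable if and only if, for all $\theta=(\alpha,\beta,\mathcal F)$ and $\theta'=(\alpha',\beta',\mathcal F')$ in $\Theta$,*
$$e(\theta)\le r(\theta),\tag{18}$$
$$\min\{e(\theta),e(\theta')\}\le r_0(\alpha,\beta').\tag{19}$$
*In that case it is attained by a discrete super-learner whose library consists of estimators from Theorem 3. For risk estimation, $e$ is attainable if and only if (19) holds.*

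Condition (19) involves $r_0$ rather than $r_p$ because each candidate can be trained as though its own model were correct. The uncertainty between models then has to be resolved only for the few fitted rules.

**Proof:** Necessity follows from Theorems 4(b) and 5. For sufficiency we use the method of Lepski (1991), in the interval intersection form of Goldenshluger and Nemirovski (1997).

*A family of nested models.* For $0<t<\sup e$, define
$$\alpha_t=\inf\{\alpha:e(\theta)>t\},\qquad\beta_t=\inf\{\beta:e(\theta)>t\}.$$
If $e(\theta)>t$ and $e(\theta')>t$, then (19) gives $t<r_0(\alpha,\beta')\le\min(\beta',2\alpha/d)$. Hence $\alpha_t$ and $\beta_t$ are positive, and continuity gives
$$r_0(\alpha_t,\beta_t)\ge t.\tag{20}$$
By (2), whenever $e(\theta)>t$,
$$\mathcal M(\theta,L)\subset\mathcal M(\alpha_s,\beta_s,dL)\quad\text{for all }0<s\le t.\tag{21}$$

*The super-learner.* Enumerate the rationals in $(0,\sup e)$ as $t_1,t_2,\dots$. Enumerate as $\vartheta_1,\vartheta_2,\dots$ all triples satisfying (15) that have rational $\alpha,\beta$ and a class from our family. Put $\nu_n=\exp\sqrt{\log n}$, and for the moment fix $k$.

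On the first half of the sample, fit the estimators of Theorem 3 for $\vartheta_1,\dots,\vartheta_k$. On the second half, for each $t\in\{t_1,\dots,t_k\}$, compute the estimator $T_{n,t}(f)$ of Section 3 with smoothness $(\alpha_t,\beta_t)$ and $H=\log n$. Form the intervals
$$\mathcal I_t(f)=[T_{n,t}(f)-\nu_nn^{-t},\ T_{n,t}(f)+\nu_nn^{-t}].$$
Intersect them in increasing order of $t$, stopping before the intersection becomes empty. Let $\hat V(f)$ be the midpoint of the result. The super-learner returns the fitted rule with the smallest $\hat V$.

*Growth of the library.* The factor $\nu_n$ dominates every fixed power of $\log n$. By Theorems 1 and 3 and (20), there is an increasing sequence $n_k\ge e^k$ such that the following hold for all $n\ge n_k$, $i\le k$ and $L\le k$.

- On $\mathcal M(\vartheta_i,L)$, the $i$th fitted rule has regret at most $\nu_nn^{-r(\vartheta_i)}$, with probability at least $1-1/n$.
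- On $\mathcal M(\alpha_{t_i},\beta_{t_i},L)$, the intervals $\mathcal I_{t_i}$ cover the risks of any $k$ fixed rules simultaneously, with probability at least $1-1/n$.

At sample size $n$, use the largest $k$ with $n_k\le n$. Then $k\to\infty$ and $k\le\log n$.

*Its regret.* Fix $\theta$, $L$ and a rational $0<t<e(\theta)$. By (18) and continuity, some $\vartheta_i$ has the same class as $\theta$, no larger smoothness indices, and $r(\vartheta_i)>t$. For large $n$, both $t$ and $\vartheta_i$ are in use and $dL\le k$.

Let $P_0\in\mathcal M(\theta,L)$. By (2), (21) and the independence of the two halves, two things hold outside probability $(k+1)/n$. One fitted rule has regret at most $\nu_nn^{-t}$. And for every fitted rule $f$, all intervals $\mathcal I_s(f)$ with $s\le t$ contain $V_0(f)$.

The intersection therefore proceeds at least through level $t$, so $|\hat V(f)-V_0(f)|\le2\nu_nn^{-t}$. The selected rule has regret at most $5\nu_nn^{-t}$. Since $\nu_n=n^{o(1)}$, $e(\theta)<1/2$, and $t<e(\theta)$ was arbitrary, $e$ is attained.

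The bound on $\hat V$ used only (19) and applies to any fixed rule. After truncating $\hat V$ to $[0,1]$, it proves the claim about risk estimation. □

## 7.2 The exact range of minimax adaptation

**Corollary 2** *Let $\mathcal F$ be regular with exponent $p\le2$, and let $0<\beta_1\le\beta_2$. One estimator attains the minimax exponent $r_p(\alpha,\beta)$ for all $\alpha>0$ and all $\beta\in[\beta_1,\beta_2]$ if and only if*
$$\beta_2\le(1+p)\beta_1.$$
*For risk estimation, the minimax exponent $r_0$ is attainable over this range if and only if $\beta_1=\beta_2$.*

For rules of bounded variation, for example, one can adapt between one and two derivatives in the dose, but not between one and three.

**Proof:** Suppose $\beta_2\le(1+p)\beta_1$, and take any two models in the range. Then $1/\beta'\le(1+p)/\beta$, so
$$r_p(\alpha,\beta)\le\frac{2}{2+1/\beta'+d/\alpha},\qquad r_p(\alpha',\beta')\le\frac1{2+1/\beta'}.$$
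Together these give (19).

Suppose instead that $\beta_2>(1+p)\beta_1$. For sufficiently small $\alpha$,
$$r_p(d/2,\beta_1)>r_p(\alpha,\beta_2)=\frac2{2+(1+p)/\beta_2+d/\alpha}>r_0(\alpha,\beta_1),$$
which violates (19). The same calculations with $p=0$ give the claim for risk estimation. □

## 7.3 The best estimator that keeps the rate of a randomized trial

When $\beta$ is unrestricted, some loss is unavoidable. A natural requirement is to keep the trial exponent $t_p(\beta)=1/\{2+(1+p)/\beta\}$ for every $\beta$ whenever $\alpha\ge d/2$. Under this requirement there is a unique best collection of rates.

**Corollary 3** *Let $\mathcal F$ be regular with exponent $p\le2$, and let $(\alpha,\beta)$ range over $(0,\infty)^2$. Among attainable functions equal to $t_p(\beta)$ for $\alpha\ge d/2$, there is a pointwise largest one:*
$$e^*(\alpha,\beta)=\min\left\{r_p(\alpha,\beta),\ \frac{1+2p}{2p+(1+p)d/\alpha}\right\}.$$
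*It is smaller than $r_p(\alpha,\beta)$ exactly when $d/\alpha>2+(1+p)(1+2p)/\beta$.*

There are thus three regimes. For $d/\alpha\le2+(1+p)/\beta$, the exponent is that of a randomized trial. Between that value and the threshold in the corollary, confounding lowers the exponent but adaptation costs nothing further. Beyond the threshold, adaptation lowers it again.

**Proof:** Call the second term in the minimum $\bar t(\alpha)$. It is at least $1/2$ when $\alpha\ge d/2$, so $e^*$ meets the requirement. We use two equivalences:
$$t\le t_p(\beta')\iff\frac t{\beta'}\le\frac{1-2t}{1+p},\qquad t\le\bar t(\alpha)\iff t\Big(2+\frac d\alpha\Big)+\frac{1-2t}{1+p}\le2.$$

Let $t=\min\{e^*(\alpha,\beta),e^*(\alpha',\beta')\}$. The equivalences give $t(2+1/\beta'+d/\alpha)\le2$ and $t(2+1/\beta')\le1$. So (19) holds, and $e^*$ is attainable.

Conversely, let $e$ be attainable and meet the requirement. Put $t=e(\alpha,\beta)<1/2$, and choose $\beta'$ with $t_p(\beta')=t$. Applying (19) to $(\alpha,\beta)$ and $(d/2,\beta')$ gives $t\le\bar t(\alpha)$. With (18), this shows $e\le e^*$.

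Finally, the second term of (1) exceeds $\bar t(\alpha)$ exactly when the stated inequality holds, and in that case it is the smaller term of (1). □

# 8 Discussion

In the model studied here, training one candidate per smoothness model and selecting on held-out data loses nothing in the exponent. Theorem 6 shows that any collection of worst-case rates achieved by any procedure is achieved by a super-learner.

The remaining obstruction is given by Theorem 5. A narrow dose effect in a randomized trial can be indistinguishable from fine-scale measured confounding with a smooth dose response. Whether this ambiguity affects the regret depends on the size of the class of rules, which is the source of the factor $1+p$.

The results have several limits.

- They concern worst-case risk over Hölder balls. They do not contradict statements about a fixed $P_0$ under assumed nuisance rates, such as those made for the bandwidth selector of van der Laan and Luedtke.
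- Unlike their model, ours requires a smooth covariate density.
- Rates for known smoothness are sharp up to logarithms, and adaptive rates up to $n^{o(1)}$.
- We have not treated classes violating (15), curvature conditions at the optimal dose, or limit distributions.
- The net estimators are not designed for fast computation.

# Appendix

## A Concentration of the design

**Lemma 2** *In the setting of Section 3, for large $n$, the following hold with probability at least $1-n^{-2}$, simultaneously for all dyadic intervals $I$ with $|I|\ge h$.*

*(i) $\sup_x\|P_N^{\rm pil}\Pi_b(x,X)\Phi_I(A)-\Gamma_I(x)\|\le C2^{-\alpha b}$.*

*(ii) For every dyadic cube $B$ of side at least $2^{-m}$, each fold has at most $C(N|I||B|+\log n)$ observations with $(A,X)\in I\times B$.*

Neither event depends on the rule being evaluated.

**Proof:** For (i), fix $I$ and a dyadic cube of side $2^{-b}$. On this cube, each matrix entry of $(P_N^{\rm pil}-P_0)\Pi_b(x,X)\Phi_I(A)$ is a polynomial in $x$. Expand it in a basis orthonormal for the uniform distribution on the cube. The basis functions are bounded by a constant.

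Each coefficient is a centered average of $N$ independent variables whose supremum and second moment are at most $C2^{db}/h$. By Bernstein's inequality, it exceeds $2^{-\alpha b}$ in absolute value with probability at most
$$2\exp\{-cNh2^{-(2\alpha+d)b}\}\le2\exp\{-cn^{\beta/(2\beta+1)}/\log n\}.$$
Here we used $h\ge cn^{-1/(2\beta+1)}$ and the definition of $b$. There are polynomially many intervals, cubes and coefficients, so a union bound and (4) give (i).

Each count in (ii) is binomial with mean at most $LN|I||B|$. There are polynomially many counts, so Bernstein's inequality and a union bound give (ii) for a large enough $C$. □
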